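# Turning Stable Inner Products into Stable Features: The Optimal Trade-off for Pretrained Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining an embedding model can change its vectors completely while barely changing their inner products. Downstream models, however, consume vectors. We determine, up to logarithmic factors, how well a post-processing step that sees only the current run can turn stable inner products into stable features.

Suppose inner products must be preserved to accuracy $\alpha$, and $k$ downstream tasks share the features. The optimal ratio of feature change to inner-product change is then $\tilde\Theta(\sqrt k/\alpha)$. When inner products move by $\epsilon$, the optimal fraction of items whose features move by a constant is $\tilde\Theta(\epsilon^2/\alpha^2)$. The upper bounds always hold and do not involve the embedding dimension. The lower bounds hold for polynomially large tables once $\alpha$ is below an inverse-polylogarithmic threshold, and they allow any output dimension and any amount of computation. Thus the typical item can be stabilized cheaply, but stabilizing every item has a polynomial price.

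## 1 Introduction

A pretrained representation is rarely trained only once. It is refreshed as data arrive, and each version reaches downstream models as a table of feature vectors. Anonymous (n.d.), which we call the source paper, examined this practice through the principles of ***stability***, ***predictability*** and ***computability*** (Yu, 2020). It argued that the coordinates of a representation vary widely between runs, while its inner products concentrate. The list of an item's similarities to all $n$ items is therefore stable, but it is too long to serve. That paper sought short features with the same virtues, called this *featurizing*, and proposed random Fourier features.

Random Fourier features preserve a kernel, but the features themselves need not be stable. If a rerun returns $-h$ in place of $h$, no inner product changes, yet every sine feature changes sign. Rotations are also not the only obstacle. Two independent runs can have nearly equal inner products and remain nearly orthogonal after the best rotation (Section 5).

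The underlying question therefore remains: ***can stable inner products be turned into stable features, and at what price?*** Our contributions are as follows.

- We construct $O(\alpha^{-2}\log n)$ features per item that preserve all inner products to accuracy $\alpha$. On a given downstream task, they amplify changes of the inner products by at most $3\alpha^{-1}\log n$, whatever the dimension or spectrum of the representation.
- We prove a lower bound against every featurization that keeps no record of earlier runs. This is our main result. A tiny change of the inner products can force a whole group of items to move.
- We combine these bounds into the two optimal rates in the abstract. In particular, at accuracy $c/\log^5 n$, a change of $n^{-1/4}$ in the inner products can force features to move by a constant.
- We derive consequences for wide networks and the Gaussian kernel, and show that remembering the previous features avoids the lower bound.

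## 2 Related Work

Leszczynski et al. (2020) study how retraining embeddings changes downstream predictions. Existing remedies modify training (Hu et al., 2022) or rotate each run toward a stored one (Zielnicki & Hsiao, 2025). The closest guarantee we know is due to Maystre et al. (2025). If two $d$-dimensional tables have root-mean-square inner-product discrepancy $\epsilon$, some rotation aligns them with mean squared error $\sqrt{2d}\,\epsilon$, and this is tight. That method is lossless, but it needs both tables, and its bound does not vanish at $\epsilon\approx d^{-1/2}$. By using entrywise discrepancy and accepting error $\alpha$, we replace this bound by $9\epsilon^2\log^2 n/\alpha^2$. Similarities to fixed anchors (Moschella et al., 2023) are stable but distort inner products, while random features (Rahimi & Recht, 2007) have the opposite profile.

Our use of a shared seed follows replicable learning (Impagliazzo et al., 2022). Hopkins et al. (2025) obtain both pointwise and on-average replicability for classification with modest overhead. For featurization, we find that the analogous requirements are polynomially far apart. Dym et al. (2024) give topological obstructions to continuous canonicalization. Our lower bound is quantitative, and it allows randomness and approximation.

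The ingredients of our upper bound are known. Von Neumann entropy has been used to select kernels (Tsuda & Noble, 2004; Wu & Farnia, 2026) and to regularize semidefinite programs (Lindsey, 2023). We also use softmax smoothing (Nesterov, 2005) and the principle that regularization gives stability (Bousquet & Elisseeff, 2002). Concealing information with mutually unbiased bases is an idea from quantum information (DiVincenzo et al., 2004). To our knowledge, the resulting trade-off and the lower-bound construction are new.

## 3 Preliminaries

**Notations.** The catalog is $[n]$, with $n\ge2$. A *table* $\mathbf H=(h_1,\dots,h_n)$ consists of unit vectors in $\mathbb R^d$, and its Gram matrix is $\mathbf K=\mathbf H^\top\mathbf H$. We write $\|\cdot\|_{\max}$ for the largest absolute entry, and compare two runs by
$$\Delta(\mathbf H,\mathbf H'):=\|\mathbf K-\mathbf K'\|_{\max}.$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between statements, and $\tilde\Theta$ hides powers of $\log n$.

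A *featurization* maps a table to vectors $\phi_1(\mathbf H),\dots,\phi_n(\mathbf H)\in\mathbb R^m$. We impose two conditions.

**C1** (stateless): the features are a measurable function of the current table and a seed. The seed is independent of the tables and is shared by all runs.

**C2** ($\alpha$-faithful): for each table, with probability at least $0.99$ over the seed, $|\langle\phi_i,\phi_j\rangle-K_{ij}|\le\alpha$ for all $i,j$.

Under **C1**, each feature vector may depend on the whole table. Condition **C2** expresses ***predictability*** without reference to labels. It preserves the kernel-target alignment $\mathbb E[\mathbb 1[y_i=y_j]K_{ij}]$ of every task to within $\alpha$. The dimension $m$ measures downstream ***computability***.

For ***stability***, we identify a downstream *task* with its distribution $\mu$ over items, and define
$$\operatorname{drift}_\mu(\mathbf H,\mathbf H'):=\Big(\mathbb E\sum_i\mu_i\|\phi_i(\mathbf H)-\phi_i(\mathbf H')\|^2\Big)^{1/2}.$$
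This bounds the root-mean-square change in the predictions of any frozen $1$-Lipschitz model. The *amplification* on tasks $\mu_1,\dots,\mu_k$ is the least $L$ such that $\operatorname{drift}_{\mu_j}\le L\Delta$ for all $j$ and all pairs of tables. An item is *displaced* if its feature vector moves by more than $1/2$.

## 4 Main Analysis

### 4.1 Featurizing by Maximum Entropy

Many Gram matrices lie within $\alpha$ of $\mathbf K$. We select one of high entropy, which discards the fine structure that distinguishes one run from another.

Given a task $\mu$, put $\nu_i=(\mu_i+1/n)/2$. Let $\mathcal C$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For $\mathbf X\in\mathcal C$, let $\rho_{\mathbf X}$ be the trace-one matrix with entries $\sqrt{\nu_i\nu_j}X_{ij}$. With $\beta=8\alpha^{-1}\log n$, solve
$$\min_{\mathbf X\in\mathcal C}\ \log\sum_{i,j}2\cosh\big(\beta(X_{ij}-K_{ij})\big)+\operatorname{tr}(\rho_{\mathbf X}\log\rho_{\mathbf X}).\tag{1}$$
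The seed is an $m\times n$ matrix $\mathbf G$ with i.i.d. $N(0,1/m)$ entries. Writing $\rho$ for the optimal $\rho_{\mathbf X}$, we output
$$\phi_i=\nu_i^{-1/2}\,\mathbf G\rho^{1/2}e_i.\tag{2}$$

**Theorem 1.** *Let $0<\alpha\le1$ and $m\ge C\alpha^{-2}\log n$. The featurization (2) is $\alpha$-faithful, and all tables, of any dimension, satisfy*
$$\operatorname{drift}_\mu(\mathbf H,\mathbf H')\le\frac{3\log n}{\alpha}\,\Delta(\mathbf H,\mathbf H').$$

Some dependence on the catalog size is necessary, even at constant accuracy.

**Proposition 1.** *For $d\ge n$, there is a task on which every $0.1$-faithful featurization has amplification at least $c\sqrt{\log n}$.*

Both proofs are in Appendix B.

**Takeaway.** For a single task, short features can be both predictive and stable. This needs no spectral gap, no low-rank assumption and no reference run.

### 4.2 The Limit of Every Featurization

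Theorem 1 controls an average, so a refresh might concentrate all its drift on a small group of items. One might expect a better algorithm to spread the drift evenly. The following theorem shows that this is impossible.

**Theorem 2.** *There are absolute constants $c_*,C_*,t_0>0$ with the following property. Let $t\ge t_0$ be an integer, and let*
$$N=64^t,\qquad 0<\alpha\le c_*t^{-5},\qquad \epsilon=C_*\alpha\,t^{3/2}/\sqrt N.$$
*Suppose $n\ge N^2/\alpha^2$ and $d\ge C\epsilon^{-2}\log(1/\epsilon)$. Then there are disjoint sets $S_1,\dots,S_N\subset[n]$, each of size at least $cn/(t^2N)$, and a random triple $(\mathbf H,\mathbf H',a)$ with $a\in[N]$, such that:*

1. *$\Delta(\mathbf H,\mathbf H')\le\epsilon$ always;*
2. *for every $\alpha$-faithful featurization, with probability at least $0.9$, at least one tenth of the items in $S_a$ are displaced.*

*This remains true if **C2** is relaxed to allow error $\alpha+c_*t^{-5}|K_{ij}|$ in entry $(i,j)$.*

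The proof, given in Appendix C, combines three ideas.

- **A sensitive linear system.** Flipping one bit of $z\in\{\pm1\}^N$ changes each normalized Walsh–Hadamard coefficient by only $2/\sqrt N$. Rough values of these coefficients nevertheless determine most bits. The fast transform expresses this relation by equations in at most three variables.
- **Hiding its solution.** We store each variable as the cosine of an angle between two subspaces. The items come from mutually unbiased bases of these subspaces. Every individual inner product then reveals either the value of an equation or almost nothing.
- **Forcing its recovery.** Faithful features approximately obey short linear relations among the items. Chains of about $t$ such relations connect the unbiased bases. The features must therefore encode an approximate solution, and so they must move when a typical bit flips.

**Takeaway.** Reproducing the inner products can force a featurization to reconstruct quantities that are far less stable than any single inner product. Extra output dimensions and extra computation do not help.

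### 4.3 The Optimal Trade-off for Downstream Tasks

Suppose first that several teams share one featurized table. Let $L^*$ be the least amplification achievable by an $\alpha$-faithful featurization, for the worst choice of $k$ tasks. The featurization is allowed to know the tasks.

**Corollary 1.** *If $\alpha\le c/\log^5(2k)$, $n\ge Ck^2/\alpha^2$ and $d\ge Ck\alpha^{-2}\log(2k/\alpha)$, then*
$$\frac{c}{\log^{3/2}(2k)}\cdot\frac{\sqrt k}{\alpha}\ \le\ L^*\ \le\ 3\log n\cdot\frac{\sqrt k}{\alpha}.$$

Next consider the whole catalog. Let $F^*$ be the least expected fraction of displaced items achievable by an $\alpha$-faithful featurization, for the worst pair of tables with $\Delta\le\epsilon$.

**Corollary 2.** *Let $0<\epsilon\le1/3$ and $\lambda=\log(1/\epsilon)$. If $\epsilon\le\alpha\le c/\lambda^5$, $n\ge\epsilon^{-4}$ and $d\ge C\lambda/\epsilon^2$, then*
$$\frac c{\lambda^5}\cdot\frac{\epsilon^2}{\alpha^2}\ \le\ F^*\ \le\ 36\log^2n\cdot\frac{\epsilon^2}{\alpha^2}.$$
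*Moreover, for every $\alpha$-faithful featurization, some pair with $\Delta\le\epsilon$ displaces some fixed item with probability at least $0.09$.*

The proofs are in Appendix D. Both upper bounds hold for all $\alpha\in(0,1]$ without the other conditions.

Take $\epsilon=n^{-1/4}$ and $\alpha=c/\log^5n$ in Corollary 2. For large $n$, the worst item has amplification $\Omega(n^{1/4})$. In the smallest dimension allowed, this is $\Omega(\sqrt{d/\log d})$.

**Takeaway.** Sharing one feature table among $k$ tasks costs a factor of about $\sqrt k$. For the worst item, inner products that are stable at scale $\sqrt{\log d/d}$ need not yield stable features at all.

## 5 Implications for Featurizing Pretrained Representations

The proofs for this section are in Appendix E.

**Wide networks.** The source paper treats the coordinates of a wide representation as i.i.d. In that model, polylogarithmic width is enough to stabilize a task.

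**Proposition 2.** *Suppose a run draws $d$ i.i.d. neurons $\zeta^{(1)},\dots,\zeta^{(d)}\in[-B,B]^n$ with $\mathbb E\zeta_i^2=1$, and obtains $h_i$ by normalizing $(\zeta_i^{(1)},\dots,\zeta_i^{(d)})$. For two independent runs, the featurization (2) satisfies*
$$\mathbb E\operatorname{drift}_\mu^2\le\frac{CB^4\log^3n}{\alpha^2d}.$$
*In contrast, for neurons uniform on $\{\pm1\}^n$,*
$$\mathbb E\min_{\mathbf Q\in O(d)}\frac1n\sum_i\|\mathbf Qh_i-h_i'\|^2\ge2-2\sqrt{d/n}.$$

**The Gaussian kernel.** Random Fourier features approximate $\exp(-\|h_i-h_j\|^2/2)=e^{K_{ij}-1}$. This target obeys the same trade-off.

**Proposition 3.** *Replace $K_{ij}$ by $e^{K_{ij}-1}$ in **C2**. If $\alpha\le c/\log^8(2k)$ and $n,d$ are as in Corollary 1, then*
$$\frac{c\sqrt k}{\alpha\log^3(2k)}\le L^*\le\frac{3\sqrt k\log n}{\alpha}.$$

**The value of memory.** Dropping **C1** allows a simple moving average.

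**Proposition 4.** *Fix tables $\mathbf H_1,\mathbf H_2,\dots$ with $\Delta(\mathbf H_{r-1},\mathbf H_r)\le\epsilon$, where $0<2\epsilon\le\alpha\le1$. Let $\eta=2\epsilon/\alpha$ and $m\ge C\alpha^{-2}\log n$. With independent $m\times d$ matrices $\mathbf G_r$ of i.i.d. $N(0,1/m)$ entries, define*
$$\phi_i^{(1)}=\mathbf G_1h_i^{(1)},\qquad \phi_i^{(r)}=\sqrt{1-\eta}\,\phi_i^{(r-1)}+\sqrt\eta\,\mathbf G_rh_i^{(r)}.$$
*At each refresh, with probability at least $0.98$, all inner products are accurate to $\alpha$ and every item moves by at most $3\sqrt{\epsilon/\alpha}$.*

**Takeaway.** Stateless post-processing is enough for a few tasks. Protecting every item between consecutive runs becomes much easier if the previous features are kept.

## 6 Discussion

Stable inner products do yield stable features, and the price grows as the square root of the number of tasks to be protected. Maximum entropy attains this rate up to logarithmic factors.

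**Scope and limitation.** The matching lower bounds require inverse-polylogarithmic accuracy. For a fixed small $\alpha$, Theorem 2 gives amplification $\exp(c\alpha^{-1/5})$, and we do not know whether it can grow polynomially in $n$. The largest $\epsilon$ at which every item can be protected is only located between $n^{-1/2}$ and $n^{-1/4}$, up to logarithms and at inverse-polylogarithmic accuracy. The hard tables are worst-case constructions with very large constants. Program (1) is convex but has order $n^2$ variables, and we have not run experiments.

**A future direction.** Our hard pairs are not produced by independent samples of neurons from one distribution. It remains open whether, in the model of Proposition 2, polylogarithmic width can stabilize all items simultaneously. By Theorem 2, a proof would have to use more than the concentration of inner products.

## References

Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript, n.d.

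O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 75, 1997.

D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin, and B. Terhal. Locking classical correlations in quantum states. *Phys. Rev. Lett.*, 92, 2004.

N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

W. Hu, R. Bansal, K. Cao, N. Rao, K. Subbian, and J. Leskovec. Learning backward compatible embeddings. *KDD*, 2022.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

M. Leszczynski, A. May, J. Zhang, S. Wu, C. Aberger, and C. Ré. Understanding the downstream instability of word embeddings. *MLSys*, 2020.

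M. Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv:2303.12133, 2023.

L. Maystre, A. Ortega Gonzalez, C. Park, R. Dolga, T. Berariu, Y. Zhao, and K. Ciosek. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.

M. Mendel and A. Naor. Metric cotype. *Annals of Mathematics*, 168, 2008.

L. Moschella, V. Maiorca, M. Fumero, A. Norelli, F. Locatello, and E. Rodolà. Relative representations enable zero-shot latent space communication. *ICLR*, 2023.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

K. Tsuda and W. S. Noble. Learning kernels from biological networks by maximizing entropy. *Bioinformatics*, 20, 2004.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

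Y. Wu and F. Farnia. The maximum von Neumann entropy principle: Theory and applications in machine learning. arXiv:2602.02117, 2026.

B. Yu. Veridical data science. *WSDM*, 2020.

K. Zielnicki and K.-J. Hsiao. Orthogonal low rank embedding stabilization. arXiv:2508.07574, 2025.

## A Technical Background

Besides the inequalities of Hoeffding and Pinsker, we use two published results.

**Lemma A.1** (Johnson–Lindenstrauss; see Wainwright, 2019, Chapter 2). *Let $y_1,\dots,y_n$ be unit vectors, $0<\xi\le1$ and $m\ge C\xi^{-2}\log n$. If $\mathbf G$ has $m$ rows and i.i.d. $N(0,1/m)$ entries, then with probability at least $0.99$,*
$$\max_{i,j}|\langle\mathbf Gy_i,\mathbf Gy_j\rangle-\langle y_i,y_j\rangle|\le\xi.$$

**Remark A.1.** Suppose the Gram matrix of some vectors is entrywise within $\xi$ of a matrix in $\mathcal C$. The product of any two of their norms is then within $\xi$ of one. Normalizing the vectors therefore increases the error to at most $2\xi$. A zero vector may be normalized to any unit vector.

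**Lemma A.2** (Calderbank et al., 1997). *The space $\mathbb R^{64}$ has $33$ mutually unbiased orthonormal bases. That is, vectors from different bases have inner product $\pm1/8$.*

## B Proofs of the Results in Section 4.1

### B.1 Proof of Theorem 1

Let $g(\mathbf E)=\log\sum_{i,j}2\cosh(\beta E_{ij})$. The objective (1) is continuous and strictly convex on the compact convex set $\mathcal C$, so it has a unique minimizer $\mathbf X$.

*Faithfulness.* We have $g(\mathbf E)\ge\beta\|\mathbf E\|_{\max}$ and $g(0)=\log(2n^2)$. The entropy term lies in $[-\log n,0]$. Comparing $\mathbf X$ with the feasible point $\mathbf K$ gives
$$\|\mathbf X-\mathbf K\|_{\max}\le\beta^{-1}\log(2n^3)\le\alpha/2.$$
The unit vectors $\nu_i^{-1/2}\rho^{1/2}e_i$ have Gram matrix $\mathbf X$. Lemma A.1 with $\xi=\alpha/2$ now gives **C2**.

*The minimizer is nonsingular.* Put $\rho_u=(1-u)\rho+u\rho_{\mathbf I}$ for $0<u<1$. Then
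$$(1-u)\frac{d}{du}\operatorname{tr}(\rho_u\log\rho_u)=\operatorname{tr}\big((\rho_{\mathbf I}-\rho_u)\log\rho_u\big)\le\frac{\log\lambda_{\min}(\rho_u)}{2n}+\log n.$$
If $\rho$ were singular, this would tend to $-\infty$ as $u\downarrow0$. Since $g$ is Lipschitz, that contradicts optimality.

*Stability.* Use primes for the second table, and put $\mathbf E=\mathbf X-\mathbf K$. Let $q$ be the probability vector with $q_{ij\pm}\propto e^{\pm\beta E_{ij}}$. Then $\nabla g(\mathbf E)=\beta\mathbf P$, where $P_{ij}=q_{ij+}-q_{ij-}$. Adding the first-order optimality conditions at $\mathbf X$ and $\mathbf X'$ gives
$$J:=\operatorname{tr}\big((\rho'-\rho)(\log\rho'-\log\rho)\big)\le-\beta\langle\mathbf P'-\mathbf P,\mathbf X'-\mathbf X\rangle.$$
Let $v=\|q'-q\|_1$, which is at least $\sum_{i,j}|P'_{ij}-P_{ij}|$. Pinsker's inequality, applied in both directions, yields
$$\beta\langle\mathbf P'-\mathbf P,\mathbf E'-\mathbf E\rangle=\langle q'-q,\log q'-\log q\rangle\ge v^2.$$
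Since $\mathbf X'-\mathbf X=(\mathbf E'-\mathbf E)+(\mathbf K'-\mathbf K)$, we obtain
$$J\le-v^2+\beta v\Delta\le\beta^2\Delta^2/4.$$

For $x,y>0$, Cauchy–Schwarz applied to $\int_x^yu^{-1/2}du$ gives $4(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)$. Let $(\lambda_i,y_i)$ and $(\lambda_j',y_j')$ be the eigenpairs of $\rho$ and $\rho'$. Then
$$J=\sum_{i,j}\langle y_i,y_j'\rangle^2(\lambda_i-\lambda_j')(\log\lambda_i-\log\lambda_j')\ge4\|\rho^{1/2}-\rho'^{1/2}\|_F^2.$$
Finally, $\mu_i\le2\nu_i$ and $\mathbb E\,\mathbf G^\top\mathbf G=\mathbf I$. Hence
$$\operatorname{drift}_\mu^2\le2\|\rho^{1/2}-\rho'^{1/2}\|_F^2\le\frac{\beta^2\Delta^2}{8}=\frac{8\log^2n}{\alpha^2}\Delta^2.\qquad\square$$

### B.2 Proof of Proposition 1

We use a Fourier argument of the kind familiar from metric cotype (Mendel & Naor, 2008). Let $s=\lfloor\log_2n\rfloor$. The task is uniform on $2^s$ items indexed by $\{0,1\}^s$, and the remaining items duplicate one of these. For $\theta\in(\mathbb R/2\pi\mathbb Z)^s$, take the table $\mathbf K(\theta)^{1/2}$, where
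$$\mathbf K(\theta)=\bigotimes_{q=1}^s\begin{pmatrix}1&\frac12\cos\theta_q\\ \frac12\cos\theta_q&1\end{pmatrix}.$$
An entry with $j$ cosine factors is $j2^{-j}$-Lipschitz in $\|\cdot\|_\infty$. Thus $\Delta\le\|\theta-\theta'\|_\infty$.

Suppose the amplification is $L<\infty$. Project the features onto the ball of radius $1.1$. This neither increases drift nor alters accurate outputs. If items $a,b$ differ only in coordinate $q$, averaging over uniform $\theta$ and the seed gives
$$\mathbb E[\cos\theta_q\,\langle\phi_a,\phi_b\rangle]\ge0.25-0.1-0.02=0.13.$$
The left side vanishes if both features are replaced by their means $\bar\phi_a,\bar\phi_b$ over $\theta_q$. Therefore
$$\|\phi_a-\bar\phi_a\|_{L^2}+\|\phi_b-\bar\phi_b\|_{L^2}\ge0.1.$$

Regard all the features as one $L$-Lipschitz function $F(\theta)$, with values in the $L^2$ space of the seed and a random item. The last inequality gives $\sum_{\xi\in\mathbb Z^s:\,\xi_q\ne0}\|\hat F(\xi)\|^2\ge1/400$ for each $q$.

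For $\sigma\in\{\pm1\}^s$, apply Parseval's identity to $(F(\cdot+u\sigma)-F)/u$ and let $u\to0$. Fatou's lemma gives $\sum_\xi\langle\xi,\sigma\rangle^2\|\hat F(\xi)\|^2\le L^2$. Averaging over $\sigma$ yields
$$L^2\ge\sum_\xi\|\xi\|^2\|\hat F(\xi)\|^2\ge s/400.\qquad\square$$

## C Proof of the Result in Section 4.2

Throughout, $N=64^t=2^s$ with $s=6t$, and $c_0=10^{-12}$.

### C.1 A sensitive linear system

For $1\le\ell\le s$, define the orthogonal matrix
$$\mathbf W_\ell=\mathbf I_2^{\otimes(\ell-1)}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\mathbf I_2^{\otimes(s-\ell)}.$$
Put $\delta_1=1/(5\sqrt t)$, and $\delta_\ell=1$ for $\ell\ge2$. For $z\in\{\pm1\}^N$, set
$$x^0=z,\qquad x^\ell=\delta_\ell\mathbf W_\ell x^{\ell-1}.$$
This defines a vector $x(z)$ indexed by the set of *wires* $V=\{0,\dots,s\}\times[N]$. Call $z$ *admissible* if $x(z)\in[-1,1]^V$.

The *tests* are the following linear forms on $\mathbb R^V$, for $a\in[N]$ and $1\le\ell\le s$:
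$$x^\ell_a-\delta_\ell(\mathbf W_\ell x^{\ell-1})_a\qquad\text{and}\qquad x^s_a.$$
Each test involves at most three wires, and each wire occurs in at most three tests. The coefficient vector of a test $\tau$ has $\ell_1$ norm in $[1,3]$. Let $f_\tau$ be this vector rescaled to $\ell_1$ norm one.

**Lemma C.1.**

*(a) A uniform $z$ is admissible with probability at least $0.99$.*

*(b) If $z,z'$ differ in one bit, then $|\langle f_\tau,x(z)-x(z')\rangle|\le2/\sqrt N$ for all $\tau$.*

*(c) If $|\langle f_\tau,\hat x-x(z)\rangle|\le\xi$ for all $\tau$, then $\|\hat x^0-z\|\le105\,t^{3/2}\xi\sqrt N$.*

*Proof.* (a) For $\ell\ge1$, each $x_a^\ell$ is $\delta_1$ times the inner product of $z$ with a fixed unit vector. By Hoeffding's inequality, the failure probability is at most $2sNe^{-25t/2}<0.01$.

(b) Tests of the first kind vanish on every $x(z)$. For the second kind, the entries of $\mathbf W_s\cdots\mathbf W_1$ are $\pm N^{-1/2}$.

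(c) Put $e=\hat x-x(z)$. Undoing the rescaling gives $\|e^s\|\le3\xi\sqrt N$ and $\|e^\ell-\delta_\ell\mathbf W_\ell e^{\ell-1}\|\le3\xi\sqrt N$. By orthogonality, $\delta_\ell\|e^{\ell-1}\|\le\|e^\ell\|+3\xi\sqrt N$. Iterating gives $\delta_1\|e^0\|\le3(s+1)\xi\sqrt N$, and $s+1\le7t$. $\square$

### C.2 Hiding the solution in a table

A *probe* is a pair $p=(\tau,\sigma)$, where $\sigma$ is a sign pattern on the support of $f_\tau$ whose first sign is $+1$. Each test has at most four probes. Define
$$u_p=\sum_w\sigma_w\operatorname{sgn}(f_{\tau w})\sqrt{|f_{\tau w}|}\,e_w,\qquad v_p=\sum_w\sigma_w\sqrt{|f_{\tau w}|}\,e_w.$$
These are unit vectors with $\ell_1$ norm at most $\sqrt3$. Averaging over $\sigma$ cancels off-diagonal terms, so every matrix $\mathbf U$ satisfies
$$\operatorname*{avg}_\sigma\ u_{(\tau,\sigma)}^\top\mathbf Uv_{(\tau,\sigma)}=\sum_wf_{\tau w}U_{ww}.\tag{C.1}$$

The support of a test meets those of at most six other tests. Hence the support of a probe meets those of at most $27$ other probes. Greedily assign colors $\gamma(p)\in[28]$ so that distinct probes of the same color have disjoint supports.

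By Lemma A.2, there are $30$ orthogonal $64\times64$ matrices $\mathbf R,\mathbf R',\mathbf Q_1,\dots,\mathbf Q_{28}$ whose columns form mutually unbiased bases. Fix an integer $b\ge0$, to be chosen later, and put
$$M=8^b,\qquad D=64^{t+b}=NM^2.$$
For $0\le j\le t$, define the orthogonal $D\times D$ matrices
$$\mathbf P_{\gamma,j}=\mathbf Q_\gamma^{\otimes j}\otimes\mathbf R^{\otimes(t+b-j)},\qquad \mathbf P'_{\gamma,j}=\mathbf Q_\gamma^{\otimes j}\otimes\mathbf R'^{\otimes(t+b-j)}.$$
At $j=0$ these do not depend on $\gamma$, and we write $\mathbf P_0,\mathbf P_0'$.

For admissible $z$ and $x=x(z)$, define two isometries $\mathbb R^V\to\mathbb R^V\otimes\mathbb R^2$ by
$$\mathbf Je_w=e_w\otimes(1,0),\qquad \mathbf J_xe_w=e_w\otimes\big(x_w,\sqrt{1-x_w^2}\big).$$
The *ideal table* of $z$ consists of the columns of the following blocks, over all wires $w$, all probes $p$ and all $0\le j\le t$:
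$$\begin{aligned}
\text{side A:}\quad&\mathbf A_w=(\mathbf Je_w)\otimes\mathbf P_0,&&\mathbf A_{p,j}=(\mathbf Ju_p)\otimes\mathbf P_{\gamma(p),j},\\
\text{side B:}\quad&\mathbf B_w=(\mathbf J_xe_w)\otimes\mathbf P_0',&&\mathbf B_{p,j}=(\mathbf J_xv_p)\otimes\mathbf P'_{\gamma(p),j}.
\end{aligned}$$
Each block has $D$ unit columns, and the item labels do not depend on $z$. There are $(s+1)N$ wires and at most $4(s+1)N$ probes. The number of items is therefore $n_0\le126\,t^2ND$.

**Lemma C.2.** *Inner products between opposite sides have absolute value at most $1/M$. If admissible $z,z'$ differ in one bit, their ideal tables satisfy $\Delta\le2/\sqrt D$.*

*Proof.* Inner products within a side do not depend on $z$, because $\mathbf J$ and $\mathbf J_x$ are isometries. Between blocks $(\mathbf Ju)\otimes\mathbf P$ and $(\mathbf J_xv)\otimes\mathbf P'$, the matrix of inner products is
$$\big(u^\top\operatorname{diag}(x)\,v\big)\,\mathbf P^\top\mathbf P'.$$
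The scalar lies in $[-1,1]$. The last $b$ tensor factors are always unbiased, so $\|\mathbf P^\top\mathbf P'\|_{\max}\le1/M$. This proves the first claim. For the second, there are three cases.

- The blocks belong to the same probe $(\tau,\sigma)$. The scalar is $\langle f_\tau,x\rangle$. By Lemma C.1(b), each entry changes by at most $2/(M\sqrt N)=2/\sqrt D$.
- The blocks belong to distinct probes of the same color. Their supports are disjoint, so the scalar is zero.
- In every other case, $\mathbf P$ and $\mathbf P'$ use different bases in each tensor factor. All entries of $\mathbf P^\top\mathbf P'$ are then $\pm D^{-1/2}$, and the scalar changes by at most $2$. $\square$

### C.3 Faithful features recover the solution

Let feature vectors be assigned to these $n_0$ items. For a block $\mathbf A$ on either side, let $\hat{\mathbf A}\in\mathbb R^{m\times D}$ hold its features. Put $\tilde{\mathbf A}=\hat{\mathbf A}\mathbf P^\top$, where $\mathbf P$ is the block's own basis. We use the inner product $\langle\mathbf Y,\mathbf Z\rangle_D=D^{-1}\operatorname{tr}(\mathbf Y^\top\mathbf Z)$ and its norm $\|\cdot\|_D$. Define
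$$U_{ww'}=\langle\tilde{\mathbf A}_w,\tilde{\mathbf B}_{w'}\rangle_D,\qquad\hat x_w=U_{ww}.\tag{C.2}$$
This decoding depends only on the features.

**Lemma C.3.** *Suppose the features match the ideal inner products of $z$ to within $\alpha_1$ on each side, and to within $\alpha_2$ across sides. If $\alpha_1\le c_0t^{-5}$ and $M\alpha_2\le c_0t^{-3/2}$, then $|\hat x^0_a-z_a|\le0.1$ for at least $99\%$ of the indices $a$.*

*Proof.* Suppose ideal items on one side satisfy $\sum_i\theta_ih_i=0$. Expanding the squared norm gives
$$\Big\|\sum_i\theta_i\phi_i\Big\|\le\sqrt{\alpha_1}\,\|\theta\|_1.\tag{C.3}$$

Fix a probe $p=(\tau,\sigma)$ of color $\gamma$. We have $\mathbf A_{p,0}=\sum_wu_{pw}\mathbf A_w$. Applying (C.3) to each column gives
$$\Big\|\tilde{\mathbf A}_{p,0}-\sum_wu_{pw}\tilde{\mathbf A}_w\Big\|_D\le3\sqrt{\alpha_1}.$$
For $1\le j\le t$, we have $\mathbf A_{p,j}=\mathbf A_{p,j-1}\mathbf T_j$, where
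$$\mathbf T_j=\mathbf P_{\gamma,j-1}^\top\mathbf P_{\gamma,j}=\mathbf I\otimes(\mathbf R^\top\mathbf Q_\gamma)\otimes\mathbf I.$$
Each column of $\mathbf T_j$ has $\ell_1$ norm $8$. So (C.3) gives
$$\|\tilde{\mathbf A}_{p,j}-\tilde{\mathbf A}_{p,j-1}\|_D=\|\hat{\mathbf A}_{p,j}-\hat{\mathbf A}_{p,j-1}\mathbf T_j\|_D\le9\sqrt{\alpha_1}.$$
Sum these bounds, and repeat the argument on side B. With $\eta=12t\sqrt{\alpha_1}$, we get
$$\Big\|\tilde{\mathbf A}_{p,t}-\sum_wu_{pw}\tilde{\mathbf A}_w\Big\|_D\le\eta,\qquad\Big\|\tilde{\mathbf B}_{p,t}-\sum_wv_{pw}\tilde{\mathbf B}_w\Big\|_D\le\eta.$$
Every feature block has norm at most $\sqrt{1+\alpha_1}$. Consequently,
$$\big|u_p^\top\mathbf Uv_p-\langle\tilde{\mathbf A}_{p,t},\tilde{\mathbf B}_{p,t}\rangle_D\big|\le2\eta\sqrt{1+\alpha_1}+\eta^2\le3\eta.\tag{C.4}$$

Next let $\mathbf Z=\mathbf P_{\gamma,t}^\top\mathbf P'_{\gamma,t}=\mathbf I\otimes(\mathbf R^\top\mathbf R')^{\otimes b}$. This matrix is orthogonal, and each column has $\ell_1$ norm $M$. The ideal blocks satisfy $\mathbf A_{p,t}^\top\mathbf B_{p,t}=\langle f_\tau,x\rangle\mathbf Z$, while
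$$\langle\tilde{\mathbf A}_{p,t},\tilde{\mathbf B}_{p,t}\rangle_D=\frac1D\sum_{i,i'}Z_{ii'}\big(\hat{\mathbf A}_{p,t}^\top\hat{\mathbf B}_{p,t}\big)_{ii'}.$$
The last expression is therefore within $M\alpha_2$ of $\langle f_\tau,x\rangle$.

Combine this with (C.4), and average over $\sigma$ using (C.1). Every test then satisfies
$$|\langle f_\tau,\hat x-x\rangle|\le36t\sqrt{\alpha_1}+M\alpha_2\le(36\sqrt{c_0}+c_0)\,t^{-3/2}.$$
Lemma C.1(c) gives $\|\hat x^0-z\|\le0.01\sqrt N$. At most $1\%$ of the coordinates can thus have error above $0.1$. $\square$

### C.4 Proof of Theorem 2

*Parameters.* Set $c_*=c_0/4$ and $C_*=32/c_*$. Choose an integer $t_0$ such that $8^{-t}\le c_*t^{-5}$ for all $t\ge t_0$. Let $b\ge0$ be maximal with $M\alpha\le c_*t^{-3/2}$. It exists because $\alpha\le c_*t^{-5}$. By this choice,
$$\frac4{\sqrt D}\le\epsilon\le\frac{32}{\sqrt D},\qquad n_0\le126\,t^2N^2M^2\le\frac{N^2}{\alpha^2}\le n.$$

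*The tables.* Apply Lemma A.1 and Remark A.1 to the ideal table of each admissible $z$. This gives unit vectors in $\mathbb R^d$ whose inner products are within $D^{-1/2}$ of the ideal ones. The dimension needed is $O(D\log n_0)=O(\epsilon^{-2}\log(1/\epsilon))$.

Form $\mathbf H(z)$ from $\lfloor n/n_0\rfloor$ copies of these vectors, filling any remaining positions with the first vector. Let $S_a$ contain all $\lfloor n/n_0\rfloor$ copies of the blocks $\mathbf A_{(0,a)}$ and $\mathbf B_{(0,a)}$. Then
$$|S_a|=2D\lfloor n/n_0\rfloor\ge\frac{n}{126\,t^2N}.$$

Draw $z$ and $a$ uniformly and independently, and obtain $z'$ by flipping bit $a$. If both are admissible, take $\mathbf H=\mathbf H(z)$ and $\mathbf H'=\mathbf H(z')$. Otherwise, take both to be the same fixed table. Lemma C.2 gives $\Delta\le4/\sqrt D\le\epsilon$, which is the first claim.

*Decoding.* Consider features of $\mathbf H(z)$ with error at most $\alpha+c_*t^{-5}|K_{ij}|$ in each entry. Across sides, $|K_{ij}|\le2/M$. Relative to the ideal table, we may therefore take
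$$\alpha_1=\alpha+c_*t^{-5}+D^{-1/2}\le c_0t^{-5},$$
$$M\alpha_2=M\alpha+2c_*t^{-5}+N^{-1/2}\le c_0t^{-3/2}.$$
Thus Lemma C.3 applies to the first copy of the items.

For $z$, there are three possible failures: it is inadmissible, its features are inaccurate, or $a$ is among the exceptional indices of Lemma C.3. Each has probability at most $0.01$. For the third, we use that $a$ is independent of $z$ and the seed.

The pair $(z',a)$ has the same distribution as $(z,a)$. By **C1**, the features of $\mathbf H(z')$ depend only on $z'$ and the seed. The same three bounds therefore hold for $z'$. With probability at least $0.94$, none of the six failures occurs.

*Displacement.* On this event, the two decoded values at $w=(0,a)$ differ by at least $1.8$. By (C.2),
$$1.8\le\sqrt{1+\alpha_1}\,\big(\|\hat{\mathbf A}_w-\hat{\mathbf A}_w'\|_D+\|\hat{\mathbf B}_w-\hat{\mathbf B}_w'\|_D\big).$$
The mean squared movement of these $2D$ items is thus at least $0.8$. No squared movement exceeds $4(1+\alpha_1)\le4.04$. Hence the fraction that move by more than $0.6$ is at least $(0.8-0.36)/4.04>1/10$.

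In each run, the features of two copies of an item are within $2\sqrt{\alpha_1}$ of each other. Since $4\sqrt{\alpha_1}<0.1$, all copies of those items are displaced. This proves the second claim, including its relaxed form. $\square$

## D Proofs of the Results in Section 4.3

**Proof of Corollary 1.** Apply Theorem 1 to $\mu=k^{-1}\sum_j\mu_j$. The upper bound follows from $\mu_j\le k\mu$.

For the lower bound, let $t$ be maximal with $N=64^t\le\max(k,64^{t_0})$. Then $N=\Theta(k)$ and $t=\Theta(\log 2k)$, so Theorem 2 applies. Let $\mu_a$ be uniform on $S_a$. The mean of $\operatorname{drift}^2_{\mu_a}(\mathbf H,\mathbf H')$ over the random triple is at least $0.9\cdot0.1\cdot0.25=0.15^2$. The amplification on these $N$ tasks is therefore at least $0.15/\epsilon$.

If $N\le k$, this is the required bound. If $N>k$, then $N=64^{t_0}$ is an absolute constant. In that case we use the single task $N^{-1}\sum_a\mu_a$ and lose a factor of $\sqrt N$. $\square$

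**Proof of Corollary 2.** The upper bound follows from Theorem 1 for the uniform task and Markov's inequality.

For the lower bound, let $t\ge t_0$ be minimal with $\epsilon_t:=C_*\alpha t^{3/2}8^{-t}\le\epsilon$. Then $t=O(\lambda)$. Also $\epsilon_t\ge c\epsilon$, by minimality if $t>t_0$ and by $\alpha\ge\epsilon$ if $t=t_0$. It follows that
$$N=O(\alpha^2\lambda^3/\epsilon^2),\qquad N^2/\alpha^2=O(\alpha^2\lambda^6/\epsilon^4).$$
When the constant in $\alpha\le c/\lambda^5$ is small enough, the second quantity is at most $\epsilon^{-4}$ and $\alpha\le c_*t^{-5}$. Theorem 2 then applies, and the expected displaced fraction is at least
$$\frac{c}{t^2N}\ge\frac{c\,\epsilon^2}{\alpha^2\lambda^5}.$$
A uniform item of $S_a$ is displaced with probability at least $0.09$. Fixing the triple and the item by averaging proves the last assertion. $\square$

## E Proofs of the Results in Section 5

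**Proof of Proposition 2.** Let $\xi$ be the largest entrywise deviation of $d^{-1}\sum_r\zeta^{(r)}\zeta^{(r)\top}$ from its mean. Hoeffding's inequality and a union bound give $\mathbb E\xi^2\le CB^4\log n/d$. By Remark A.1, $\Delta\le2\xi+2\xi'$. Theorem 1 gives the first claim.

For uniform signs, $\mathbb E\|\mathbf H\mathbf H'^\top\|_F^2=\sum_{i,j}\mathbb EK_{ij}\,\mathbb EK'_{ij}=n$. Every orthogonal $\mathbf Q$ satisfies $\sum_i\langle\mathbf Qh_i,h_i'\rangle\le\sqrt d\,\|\mathbf H\mathbf H'^\top\|_F$. Jensen's inequality gives the second claim. $\square$

**Proof of Proposition 3.** The matrix $(e^{K_{ij}-1})$ belongs to $\mathcal C$, and its entries are $1$-Lipschitz functions of those of $\mathbf K$. Using it in (1) gives the upper bound.

For the lower bound, choose $t$ as in the proof of Corollary 1, and put $r=(c_*t^{-5})^{1/4}$. Given a table with $\lfloor n/2\rfloor$ items in $\mathbb R^{d-1}$, form the items
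$$h_i^\pm=\big(\pm rh_i,\sqrt{1-r^2}\big),$$
adding one duplicate if $n$ is odd. Apply the Gaussian-kernel featurization, and set $\psi_i=e^{r^2/2}(\phi_i^+-\phi_i^-)/(2r)$. Whenever the features $\phi$ are accurate,
$$\big|\langle\psi_i,\psi_j\rangle-r^{-2}\sinh(r^2K_{ij})\big|\le\alpha':=3\alpha/r^2.$$
Moreover, $|r^{-2}\sinh(r^2K_{ij})-K_{ij}|\le r^4|K_{ij}|$. Thus $\psi$ satisfies the relaxed condition of Theorem 2, and our hypothesis ensures $\alpha'\le c_*t^{-5}$. The proof of Corollary 1 supplies tasks on which $\psi$ has amplification at least $c\sqrt k/(\alpha't^{3/2})$.

Split each task's mass at $i$ equally between $i^+$ and $i^-$. Let $L$ be the amplification of $\phi$ on the resulting tasks. Passing to the items $h_i^\pm$ multiplies $\Delta$ by $r^2$, and the drift of $\psi$ is at most $2/r$ times that of $\phi$. So $\psi$ has amplification at most $2rL$. Therefore
$$L\ge\frac{c\,r\sqrt k}{\alpha t^{3/2}}\ge\frac{c\sqrt k}{\alpha t^3}.\qquad\square$$

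**Proof of Proposition 4.** Define unit vectors by $y_i^{(1)}=h_i^{(1)}$ and
$$y_i^{(r)}=\big(\sqrt{1-\eta}\,y_i^{(r-1)},\ \sqrt\eta\,h_i^{(r)}\big).$$
Then $\phi_i^{(r)}=[\mathbf G_1,\dots,\mathbf G_r]\,y_i^{(r)}$. Let $e_r$ be the largest entrywise difference between the Gram matrices of $y^{(r)}$ and $\mathbf H_r$. We have $e_1=0$ and $e_r\le(1-\eta)(e_{r-1}+\epsilon)$, so $e_r\le\epsilon/\eta=\alpha/2$. Also,
$$\|y_i^{(r)}-(y_i^{(r-1)},0)\|^2=2-2\sqrt{1-\eta}\le4\epsilon/\alpha.$$
Apply Lemma A.1 once to the vectors $y_i^{(r)}$ with $\xi=\alpha/2$, and once to the normalized differences with $\xi=1$. A union bound gives both claims. $\square$
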